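# A short convergence proof for the He–Tao–Yuan splitting method by averaging multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the splitting method of He, Tao and Yuan, for linearly constrained convex programs with $m$ separable blocks, converges to a primal–dual solution. We assume that such a solution exists, that the coefficient matrices have full column rank, and that the proximal parameter satisfies $\mu>m-1$. Each updated block is optimal for a multiplier of its own. The updated Lagrange multiplier is a weighted mean of these block multipliers, and the weights are positive exactly when $\mu>m-1$. Convergence then follows by expanding one sum of squares in two ways. The same two expansions give the ergodic and nonergodic $O(1/t)$ rates.

*Keywords:* convex programming; separable structure; splitting methods; convergence proof.

## 1. Introduction

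Our subject is the problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

with $m\ge2$ and $b\in\Re^l$. The following assumptions hold throughout. Each $\mathcal X_i\subseteq\Re^{n_i}$ is closed and convex. Each $\theta_i:\Re^{n_i}\to(-\infty,+\infty]$ is closed, convex and finite somewhere on $\mathcal X_i$. Each $A_i\in\Re^{l\times n_i}$ has full column rank. Finally, (1.1) has a solution that admits a Lagrange multiplier.

For $m=2$, the standard splitting method is the alternating direction method of multipliers (ADMM) of Glowinski & Marrocco (1975) and Gabay & Mercier (1976). Its direct extension to three blocks can diverge (Chen *et al.*, 2016). He *et al.* (2015) proposed updating $x_1$ first and then $x_2,\dots,x_m$ in parallel, with a proximal parameter $\mu>m-1$. Their main result, Theorem 5.4, states that the whole sequence converges to a primal–dual solution. Their Theorems 7.1 and 7.3 give ergodic and nonergodic rates. The analysis uses a variational inequality, an auxiliary sequence, three structured matrices and an eigenvalue computation.

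Other routes to convergence are known. When $x_2,\dots,x_m$ are grouped, the method is a two-block ADMM with a proximal term; see He & Yuan (2015a) for the block-wise viewpoint. After a shift of indices, such a scheme becomes a primal–dual method of the type in Chambolle & Pock (2011), and hence a proximal point method in a nondiagonal metric (He & Yuan, 2012; Shefi & Teboulle, 2014; Bredies *et al.*, 2022; Lu & Yang, 2023). This is the simplest earlier route that we know. For $m=3$, He & Yuan (2017) also treat smaller values of $\mu$, which we do not consider.

Our aim is to prove the three theorems of He *et al.* (2015) without reformulating the method and without testing any block matrix for definiteness. The starting point is that the new multiplier is a convex combination of $m$ block multipliers. The contraction inequality then comes from the formula "mean square = square of the mean + variance".

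Block multipliers and their averages are familiar from decomposition and consensus methods (Spingarn, 1985; Boyd *et al.*, 2011; Wang *et al.*, 2013). Block multipliers also appear as the dual shadow sequences of Campoy *et al.* (2026). The norm we use and the contraction inequality itself are due to He *et al.* (2015), and the closing cluster-point argument is classical (see, e.g., Rockafellar, 1976). Our contribution is the derivation through the weighted mean, which we have not seen given for this method. No result from these papers is used in the proofs.

Section 2 collects elementary facts and Section 3 recalls the method. Two lemmas in Section 4 lead to the convergence theorem in Section 5. Section 6 discusses the assumptions and compares the proof with earlier ones. Section 7 derives the rates, and Section 8 concludes.

## 2. Preliminaries

### 2.1 *Characterization of solutions*

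For $y\in\Re^l$, let

$$\mathcal M_i(y)=\operatorname{Argmin}\{\theta_i(x_i)-y^{\mathrm T}A_ix_i\mid x_i\in\mathcal X_i\}.$$

Put $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\Re^l$. The set $\mathcal W^*$ of primal–dual solutions, which is nonempty by assumption, consists of the points $w^*=(x_1^*,\dots,x_m^*,\lambda^*)$ with

$$x_i^*\in\mathcal M_i(\lambda^*)\quad(i=1,\dots,m),\qquad\sum_{i=1}^mA_ix_i^*=b.\tag{2.1}$$

This is the set $\mathcal W^*$ of He *et al.* (2015). We use three standard facts.

**(F1)** If $x$ minimizes $\theta_i(\cdot)+g(A_i\,\cdot)$ over $\mathcal X_i$ and $g$ is differentiable, then $x\in\mathcal M_i(-\nabla g(A_ix))$. To see this, compare $x$ with $x+s(x'-x)$ for $x'\in\mathcal X_i$, use the convexity of $\theta_i$, divide by $s$ and let $s\downarrow0$.

**(F2)** If $x\in\mathcal M_i(y)$ and $x'\in\mathcal M_i(y')$, then $(y-y')^{\mathrm T}A_i(x-x')\ge0$. This follows by adding the two defining inequalities.

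**(F3)** If $x^j\in\mathcal M_i(y^j)$ and $(x^j,y^j)\to(x,y)$, then $x\in\mathcal M_i(y)$. The defining inequality passes to the limit because $\theta_i$ and $\mathcal X_i$ are closed.

### 2.2 *Some notation*

Fix a symmetric positive definite $H\in\Re^{l\times l}$ and a number $\mu>m-1$. For $w=(x_1,\dots,x_m,\lambda)$, write $v=(x_2,\dots,x_m,\lambda)$ and

$$\|v\|_G^2=\|\lambda\|_{H^{-1}}^2+\mu\sum_{i=2}^m\|A_ix_i\|_H^2,$$

where $\|z\|_H^2=z^{\mathrm T}Hz$. By the rank assumption, $\|\cdot\|_G$ is a norm. The weights

$$\alpha_1=1-\frac{m-1}{\mu},\qquad\alpha_2=\dots=\alpha_m=\frac1\mu$$

are positive and sum to one. For vectors $q_i$ with mean $\bar q=\sum_{i=1}^m\alpha_iq_i$, we have the variance identity

$$\sum_{i=1}^m\alpha_i\|q_i\|^2=\|\bar q\|^2+\sum_{i=1}^m\alpha_i\|q_i-\bar q\|^2.\tag{2.2}$$

## 3. The method

**Algorithm** (He *et al.*, 2015). Start from any $v^0\in\mathcal X_2\times\dots\times\mathcal X_m\times\Re^l$. For $k=0,1,\dots$, compute

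$$x_1^{k+1}=\operatorname*{argmin}_{x_1\in\mathcal X_1}\Big\{\theta_1(x_1)-(\lambda^k)^{\mathrm T}A_1x_1+\frac12\Big\|A_1x_1+\sum_{i=2}^mA_ix_i^k-b\Big\|_H^2\Big\},\tag{3.1}$$

$$\tilde\lambda^k=\lambda^k-H\Big(A_1x_1^{k+1}+\sum_{i=2}^mA_ix_i^k-b\Big),\tag{3.2}$$

$$x_i^{k+1}=\operatorname*{argmin}_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\tilde\lambda^k)^{\mathrm T}A_ix_i+\frac\mu2\|A_i(x_i-x_i^k)\|_H^2\Big\},\quad i=2,\dots,m,\tag{3.3}$$

$$\lambda^{k+1}=\lambda^k-H\Big(\sum_{i=1}^mA_ix_i^{k+1}-b\Big).\tag{3.4}$$

The subproblems are closed, proper and strongly convex, so each has exactly one solution.

**Remark 3.1.** Replacing $A_i$, $b$, $\lambda$ by $H^{1/2}A_i$, $H^{1/2}b$, $H^{-1/2}\lambda$ turns $H$ into the identity. The substitution preserves the primal iterates, the conditions (2.1), the $G$-norm and all products $\lambda^{\mathrm T}A_ix_i$ and $\lambda^{\mathrm T}b$. We therefore take $H=I$ from now on. Theorems 5.2, 7.1 and 7.2 hold as stated for every $H$.

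## 4. Some properties

Define the block multipliers

$$y_1^k=\tilde\lambda^k,\qquad y_i^k=\tilde\lambda^k-\mu A_i(x_i^{k+1}-x_i^k)\quad(i=2,\dots,m).\tag{4.1}$$

**Lemma 4.1.** *For every $k\ge0$,*

$$x_i^{k+1}\in\mathcal M_i(y_i^k)\quad(i=1,\dots,m)\qquad\text{and}\qquad\lambda^{k+1}=\sum_{i=1}^m\alpha_iy_i^k.\tag{4.2}$$

*Proof.* The inclusions are (F1) applied to (3.1) and (3.3). Subtracting (3.2) from (3.4) gives

$$\lambda^{k+1}=\tilde\lambda^k-\sum_{i=2}^mA_i(x_i^{k+1}-x_i^k)=y_1^k+\frac1\mu\sum_{i=2}^m(y_i^k-y_1^k)=\sum_{i=1}^m\alpha_iy_i^k.\qquad\square$$

The three relations in the next lemma are the homogeneous forms of (3.2), (4.1) and the mean in (4.2).

**Lemma 4.2.** *Suppose that vectors in $\Re^l$ satisfy*

$$p=q_1+u_1^++\sum_{i=2}^mu_i,\qquad q_i+\mu u_i^+=q_1+\mu u_i\quad(i=2,\dots,m),\qquad p^+=\sum_{i=1}^m\alpha_iq_i.\tag{4.3}$$

*Then $E:=\alpha_1\|q_1\|^2+\frac1\mu\sum_{i=2}^m\|q_1+\mu u_i\|^2$ has the two expressions*

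$$E=\Big(\|p\|^2+\mu\sum_{i=2}^m\|u_i\|^2\Big)-\|p-q_1\|^2-2q_1^{\mathrm T}u_1^+,\tag{4.4}$$

$$E=\Big(\|p^+\|^2+\mu\sum_{i=2}^m\|u_i^+\|^2\Big)+\sum_{i=1}^m\alpha_i\|q_i-p^+\|^2+2\sum_{i=2}^mq_i^{\mathrm T}u_i^+.\tag{4.5}$$

*Proof.* Expanding the squares and using $\sum_{i=2}^mu_i=p-q_1-u_1^+$ gives

$$E=\|q_1\|^2+2q_1^{\mathrm T}(p-q_1-u_1^+)+\mu\sum_{i=2}^m\|u_i\|^2,$$

which is (4.4). Replacing $q_1+\mu u_i$ by $q_i+\mu u_i^+$ before expanding gives

$$E=\sum_{i=1}^m\alpha_i\|q_i\|^2+2\sum_{i=2}^mq_i^{\mathrm T}u_i^++\mu\sum_{i=2}^m\|u_i^+\|^2,$$

which is (4.5) by (2.2). $\square$

## 5. Convergence

We first show that each iteration reduces the squared distance to a solution by at least

$$R_k:=\|\lambda^k-y_1^k\|^2+\sum_{i=1}^m\alpha_i\|y_i^k-\lambda^{k+1}\|^2.$$

**Theorem 5.1.** *For every $w^*\in\mathcal W^*$ and $k\ge0$,*

$$\|v^{k+1}-v^*\|_G^2\le\|v^k-v^*\|_G^2-R_k.\tag{5.1}$$

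*Proof.* By (3.2), (4.1), (4.2) and $\sum_iA_ix_i^*=b$, the errors

$$p=\lambda^k-\lambda^*,\quad p^+=\lambda^{k+1}-\lambda^*,\quad q_i=y_i^k-\lambda^*,\quad u_i=A_i(x_i^k-x_i^*),\quad u_i^+=A_i(x_i^{k+1}-x_i^*)\tag{5.2}$$

satisfy (4.3). By (2.1), (4.2) and (F2), every $q_i^{\mathrm T}u_i^+$ is nonnegative. Equating (4.4) and (4.5) and dropping these products gives (5.1). $\square$

**Theorem 5.2.** *Under the assumptions of Section 1, for every positive definite $H$, every $\mu>m-1$ and every starting point, the sequence $w^k=(x_1^k,\dots,x_m^k,\lambda^k)$ generated by (3.1)–(3.4) converges to a point of $\mathcal W^*$.*

*Proof.* By (5.1), $\{v^k\}$ is bounded and $R_k\to0$. Since all the weights are positive, $\lambda^k-y_1^k\to0$ and $y_i^k-\lambda^{k+1}\to0$ for every $i$. Hence

$$\sum_{i=1}^mA_ix_i^{k+1}-b=\lambda^k-\lambda^{k+1}\to0.\tag{5.3}$$

As $A_1$ has full column rank, (5.3) shows that $w^k$ converges along any subsequence along which $v^k$ does.

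We may therefore choose a convergent subsequence $w^{k_j+1}\to w^\infty$. Then $y_i^{k_j}\to\lambda^\infty$, so $x_i^\infty\in\mathcal M_i(\lambda^\infty)$ by (4.2) and (F3). Also $\sum_iA_ix_i^\infty=b$ by (5.3). Thus $w^\infty\in\mathcal W^*$.

Now apply (5.1) with $w^*=w^\infty$. The sequence $\|v^k-v^\infty\|_G$ is nonincreasing and has a subsequence tending to zero. So $v^k\to v^\infty$, and therefore $w^k\to w^\infty$. $\square$

## 6. Further discussion of convergence

**The existence of a multiplier.** He *et al.* (2015) assume that (1.1) is solvable and infer that $\mathcal W^*\neq\emptyset$. We assume the latter directly. Nothing is lost, since the conclusion of Theorem 5.2 implies it.

The inference can fail without a constraint qualification. Take $m=3$, $b=0$, $A_1=I_2$, $A_2=A_3=(1,0)^{\mathrm T}$ and

$$\mathcal X_1=\{(s,r):r\ge s^2\},\quad\theta_1(s,r)=s,\quad\mathcal X_2=\mathcal X_3=\Re,\quad\theta_2=\theta_3=0.$$

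The origin is feasible, and every feasible point has $x_1=0$ and is optimal. The second block forces a multiplier to have the form $(0,\eta)$. But $x_1=0$ does not minimize $s-\eta r$ over $\mathcal X_1$ for any $\eta$.

**Comparison with the original proof.** In He *et al.* (2015), the decrease in distance is a quadratic form with cross terms. Its positivity is established by computing the spectrum of a bordered matrix. Here the same decrease appears directly as the sum of squares $R_k$, and the condition $\mu>m-1$ just says that $\alpha_1>0$. The terms of $R_k$ are also exactly the quantities that must vanish for (2.1) to hold in the limit.

**Comparison with the proximal point route.** Let $B=(A_2,\dots,A_m)$ and $D=\operatorname{diag}\{A_2^{\mathrm T}A_2,\dots,A_m^{\mathrm T}A_m\}$. Written out for this method, that route has the following steps.

1. Eliminate $\lambda^{k+1}$ between two consecutive iterations, so that the state becomes $(x_2^k,\dots,x_m^k,\tilde\lambda^k)$.
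2. Rewrite the optimality conditions as a proximal point step for a saddle-point operator, with matrix $Q=\begin{pmatrix}\mu D&B^{\mathrm T}\\B&I\end{pmatrix}$.
3. Prove that $Q$ is positive definite, for instance by a Schur complement and the Cauchy–Schwarz inequality.
4. Derive the contraction in the $Q$-norm and run the cluster-point argument.
5. Recover the convergence of $x_1^k$ and $\lambda^k$.

Our proof keeps (F1)–(F3), a quadratic expansion, the cluster-point argument and the recovery of $x_1^k$. A single subtraction in Lemma 4.1 takes the place of steps 1–3. The contraction is proved within one iteration, for the method's own iterates, and in the norm in which the original rates are stated.

The two proofs are related: for the vectors (5.2), $E$ is the squared $Q$-distance from the shifted state to the solution. Our argument needs no property of $Q$, however. The saving over this route is smaller than the saving over the original proof.

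## 7. Convergence rate

Both rates come from Lemma 4.2, applied with other choices of vectors. For the ergodic rate, write $\theta(x)=\sum_i\theta_i(x_i)$ and

$$F(w)=\Big(-A_1^{\mathrm T}\lambda,\dots,-A_m^{\mathrm T}\lambda,\ \sum_{i=1}^mA_ix_i-b\Big).$$

Put $\tilde w^k=(x_1^{k+1},\dots,x_m^{k+1},\tilde\lambda^k)$ and $\tilde w_t=(\tilde x_t,\tilde\lambda_t)=\frac1{t+1}\sum_{k=0}^t\tilde w^k$.

**Theorem 7.1.** *Under the assumptions of Theorem 5.2, for every $t\ge0$ we have $\tilde w_t\in\mathcal W$ and*

$$\theta(\tilde x_t)-\theta(x)+(\tilde w_t-w)^{\mathrm T}F(w)\le\frac{\|v-v^0\|_G^2}{2(t+1)}\qquad\forall w\in\mathcal W.$$

*Proof.* Since $\mathcal W$ is convex, $\tilde w_t\in\mathcal W$. Fix $w\in\mathcal W$ with $\theta(x)<\infty$, the other case being trivial, and let $r=\sum_iA_ix_i-b$. Use the vectors (5.2) with $w$ in place of $w^*$, but add $r$ to $u_1^+$. Then (4.3) still holds, and Lemma 4.2 gives

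$$\begin{aligned}\tfrac12\big(\|v^k-v\|_G^2-\|v^{k+1}-v\|_G^2\big)&\ge\sum_{i=1}^m(y_i^k-\lambda)^{\mathrm T}A_i(x_i^{k+1}-x_i)+(\tilde\lambda^k-\lambda)^{\mathrm T}r\\&\ge\theta(x^{k+1})-\theta(x)+(\tilde w^k-w)^{\mathrm T}F(w).\end{aligned}$$

The second inequality uses $x_i^{k+1}\in\mathcal M_i(y_i^k)$. Average over $k=0,\dots,t$ and use the convexity of $\theta$. $\square$

For the nonergodic rate, put $\delta_k=\|v^k-v^{k+1}\|_G^2$. As in He *et al.* (2015, (3.5)), let $c_0>0$ be any constant such that

$$\delta_k+2(\lambda^k-\lambda^{k+1})^{\mathrm T}\sum_{i=2}^mA_i(x_i^k-x_i^{k+1})\ge c_0\delta_k\qquad\forall k\ge0.\tag{7.1}$$

We compare consecutive iterations, following the idea of He *et al.* (2015) and He & Yuan (2015b).

**Theorem 7.2.** *Under the assumptions of Theorem 5.2, (7.1) holds with $c_0=1-\sqrt{(m-1)/\mu}$. The sequence $\{\delta_k\}$ is nonincreasing. For every $c_0>0$ satisfying (7.1), every $t\ge0$ and every $w^*\in\mathcal W^*$,*

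$$\|v^t-v^{t+1}\|_G^2\le\frac{\|v^0-v^*\|_G^2}{\max\{c_0(t+1),\,t\}}.$$

*Proof.* Let $e=\lambda^k-\lambda^{k+1}$, $d_i=A_i(x_i^k-x_i^{k+1})$ and $d=\sum_{i=2}^md_i$. Then $y_i^k-y_1^k=\mu d_i$ for $i\ge2$, and $\lambda^{k+1}-y_1^k=d$. Applying (2.2) to the vectors $y_i^k-y_1^k$ gives

$$R_k=\|e+d\|^2+\mu\sum_{i=2}^m\|d_i\|^2-\|d\|^2=\delta_k+2e^{\mathrm T}d.$$

So (7.1) says that $R_k\ge c_0\delta_k$. With $\sigma=\sqrt{(m-1)/\mu}$, we have $\|d\|^2\le\sigma^2\mu\sum_{i=2}^m\|d_i\|^2$. Hence $2|e^{\mathrm T}d|\le\sigma\|e\|^2+\|d\|^2/\sigma\le\sigma\delta_k$, which proves the first claim.

Next, subtracting the relations of iteration $k$ from those of iteration $k+1$ shows that

$$p=\lambda^{k+1}-\lambda^k,\quad p^+=\lambda^{k+2}-\lambda^{k+1},\quad q_i=y_i^{k+1}-y_i^k,$$

$$u_i=A_i(x_i^{k+1}-x_i^k),\quad u_i^+=A_i(x_i^{k+2}-x_i^{k+1})$$

satisfy (4.3). Again $q_i^{\mathrm T}u_i^+\ge0$ by (F2). Writing $E_k$ for the corresponding value of $E$, Lemma 4.2 gives

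$$\delta_{k+1}\le E_k\le\delta_k.$$

Together with (5.1), this yields

$$c_0(t+1)\delta_t\le\sum_{k=0}^tR_k\le\|v^0-v^*\|_G^2.$$

Finally, $q_1+\mu u_i=y_1^{k+1}-y_i^k$ for $i\ge2$, so (2.2) and (4.2) give

$$E_k=\sum_{i=1}^m\alpha_i\|y_1^{k+1}-y_i^k\|^2=\|y_1^{k+1}-\lambda^{k+1}\|^2+\sum_{i=1}^m\alpha_i\|y_i^k-\lambda^{k+1}\|^2.$$

This is the first term of $R_{k+1}$ plus the second term of $R_k$. Therefore

$$t\delta_t\le\sum_{k=0}^{t-1}E_k\le\sum_{k=0}^tR_k\le\|v^0-v^*\|_G^2.\qquad\square$$

**Remark 7.3.** The bound with denominator $c_0(t+1)$ is Theorem 7.3 of He *et al.* (2015), read with any $c_0$ satisfying (7.1). The explicit value printed in their Lemma 5.2, $\nu_m/\rho(G)$, does not satisfy (7.1) in general. Here $\nu_m$ depends only on $m$ and $\mu$, and $\rho(G)$ is the spectral radius of the matrix of the $G$-norm. Rescaling the variables and constraints can make $\rho(G)$ arbitrarily small while leaving $\delta_k$ and the left side of (7.1) unchanged. The bound with denominator $t$ involves no such constant, and the denominator does not degenerate as $\mu\downarrow m-1$.

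## 8. Conclusions

For $\mu>m-1$, the multiplier update in the He–Tao–Yuan method is a convex combination of the multipliers for which the individual blocks are optimal. With coefficient matrices of full column rank and a nonempty primal–dual solution set, this observation and two expansions of one sum of squares prove convergence of the whole sequence. Applied to an arbitrary comparison point and to consecutive iterations, the same expansions give the two $O(1/t)$ rates.

## References

Boyd, S., Parikh, N., Chu, E., Peleato, B. & Eckstein, J. (2011) Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, **3**, 1–122.

Bredies, K., Chenchene, E., Lorenz, D. A. & Naldi, E. (2022) Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.*, **32**, 2376–2401.

Campoy, R., Lindstrom, S. B. & López-Pastor, C. (2026) A unified family of multiblock ADMM schemes by means of graph splitting. arXiv:2610.36278.

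Chambolle, A. & Pock, T. (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, **40**, 120–145.

Chen, C., He, B., Ye, Y. & Yuan, X. (2016) The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, **155**, 57–79.

Gabay, D. & Mercier, B. (1976) A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.*, **2**, 17–40.

Glowinski, R. & Marrocco, A. (1975) Approximation par éléments finis d'ordre un et résolution par pénalisation-dualité d'une classe de problèmes non linéaires. *R.A.I.R.O.*, **R2**, 41–76.

He, B., Tao, M. & Yuan, X. (2015) A splitting method for separable convex programming. *IMA J. Numer. Anal.*, **35**, 394–426.

He, B. & Yuan, X. (2012) Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, **5**, 119–149.

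He, B. & Yuan, X. (2015a) Block-wise alternating direction method of multipliers for multiple-block convex programming and beyond. *SMAI J. Comput. Math.*, **1**, 145–174.

He, B. & Yuan, X. (2015b) On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, **130**, 567–577.

He, B. & Yuan, X. (2017) On the optimal proximal parameter of an ADMM-like splitting method for separable convex programming. *Optimization Online*, 2017/10/6235.

Lu, H. & Yang, J. (2023) On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165.

Rockafellar, R. T. (1976) Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, **14**, 877–898.

Shefi, R. & Teboulle, M. (2014) Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization. *SIAM J. Optim.*, **24**, 269–297.

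Spingarn, J. E. (1985) Applications of the method of partial inverses to convex programming: decomposition. *Math. Program.*, **32**, 199–223.

Wang, X., Hong, M., Ma, S. & Luo, Z.-Q. (2013) Solving multiple-block separable convex minimization problems using two-block alternating direction method of multipliers. arXiv:1308.5294.
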